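\documentclass[11pt,a4paper]{amsart}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\UU}{\mathbb U}
\newcommand{\calH}{\mathcal H}
\newcommand{\calM}{\mathcal M}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\xf}{x_{\rm f}}
\newcommand{\xr}{x_{\rm ref}}
\newcommand{\Hc}{\calH_{\rm c}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

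\begin{document}
\title[Leaving the turnpike]{Leaving the turnpike: the energy needed to approach steady and oscillating states of stabilizable linear port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least energy needed to steer an exponentially stabilizable linear port-Hamiltonian system with finitely many ports to within distance $\eps$ of a target over a long horizon. The target is a finite sum of steady or time-harmonic states whose total input amplitude lies strictly within the control bound. For a single port, we determine this energy up to an error of square-root order. We also show that, in the seminorm given by the dissipation, optimal trajectories switch on each harmonic at a time given by a trace formula. For any number of ports, the energy stays bounded as $\eps\to0$ for all such targets if a Hilbert--Schmidt condition holds. The condition is also necessary, provided that at some frequency every non-zero harmonic motion dissipates energy.
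\end{abstract}

\maketitle

\section{Introduction}
Turnpike theorems describe the middle part of a long optimal trajectory. For regular optimal control problems (OCPs), exponential estimates are available in finite and infinite dimension \cite{PZ,TZ,TZZ}, together with a two-term expansion of the value function \cite{ATZ}. Recently, polynomial estimates were obtained for infinitely many oscillators driven by a scalar input, with free terminal state \cite{ZT}. Much less is known about the length of the final arc when the terminal state is prescribed. This length is usually absorbed in a constant that comes from a reachability assumption.

For port-Hamiltonian (pH) systems, the natural objective is the supplied energy. The resulting OCP is singular, and its turnpike is the kernel of the dissipation operator $R$, see \cite{SPFWM,FMPSW}. Philipp, Schaller, Faulwasser, Maschke and Worthmann \cite{PSFMW} proved this for systems with finitely many ports on a Hilbert space $\calH$. They bound $\int_0^T\dist^2(x^\star(t),\ker R)\,dt$ independently of $T$, assuming that $R$ has a spectral gap and that the system can be steered exactly from the initial state to zero and from zero to the target.

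With finitely many ports, however, the states reachable from zero form a countable union of compact sets. In infinite dimension, exact reachability is therefore exceptional. We admit a tolerance $\eps$ and consider
\begin{subequations}\label{e:ocp}
\begin{align}
V(T,\eps):=\min_{u}&\int_0^T\Re\<u(t),y(t)\>\,dt\label{e:cost}\\
\dot x(t)&=(J-R)x(t)+Bu(t),\quad y(t)=B^*x(t),\label{e:dyn}\\
u(t)&\in\UU,\quad x(0)=x_0,\quad\|x(T)-\xf\|\le\eps.
\end{align}
\end{subequations}
Does the turnpike estimate survive as $\eps\to0$? If it does not, when do optimal trajectories leave $\ker R$, where do they go, and how much energy does this take?

We answer these questions for exponentially stabilizable systems, horizons $T\ge C\log(2/\eps)$, and targets $\xf=\bar x_1+\dots+\bar x_N$. Here $e^{i\omega_jt}\bar x_j$ is a steady or harmonic motion dissipating the power $p_j$, and the inputs sustaining these motions have a total amplitude strictly within the control bound. To state the results, assume for the moment that $A=J-R$ is itself exponentially stable, let $Q$ be the controllability Gramian, and put
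$$
\tau_\eps(\omega)=2\Re\tr\big[Q(Q+\eps^2)^{-1}(i\omega-A)^{-1}\big].
$$
\begin{itemize}
\item For a single port,
$$
V(T,\eps)=E+O\big(1+\sqrt E\,\big),\qquad E=\sum_jp_j\,\tau_\eps(\omega_j).
$$
Up to an error of the same order in the integrated dissipation seminorm, optimal trajectories switch on the $j$-th harmonic, at full amplitude, at time $T-\tau_\eps(\omega_j)$ (Theorem~\ref{t:main}). Thus a long final arc consists of further turnpikes, which are determined by the target. The constants do not depend on the dimension of $\calH$.
\item For any number of ports, the minimal supply stays bounded as $\eps\to0$ if $R^{\frac12}(I-A)^{-1}$ is Hilbert--Schmidt on the controllable subspace. If $R$ has a spectral gap, so does the turnpike integral. If the Hilbert--Schmidt condition fails, both diverge for some of the targets, under a non-degeneracy assumption that is automatic for one port (Theorem~\ref{t:hs}).
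\end{itemize}
Neither exact reachability nor a basis of eigenvectors is assumed. We are not aware of an earlier description of this kind of the final arc, even in finite dimension.

The main step is Proposition~\ref{p:pulse}. For a stable single-input system, it shows that the penalized minimum-norm control leading to a steady state is close to a rectangular pulse. Such controls are standard in the penalized Hilbert uniqueness method \cite{Boyer}, and the cost of approximate controllability of heat equations with distributed inputs was estimated in \cite{FCZ}. Our proof borrows the positive kernel attached to a characteristic function \cite{SNF} and the calculus of perturbation determinants \cite{GK}. The idea of identifying a kernel from its diagonal and an exponential growth bound resembles Lubinsky's approach to universality limits \cite{Lub}. Related trace identities measure the memory of linear networks \cite{GHS}. The Hilbert--Schmidt condition has classical relatives as well. For diffusion it is the M\"untz condition of the moment method \cite{FR}. In operator theory, Takahashi and Uchiyama \cite{TU} showed that a $C_{00}$ contraction with Hilbert--Schmidt defect is annihilated by a non-zero $H^\infty$ function. The proofs below do not use these results.

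Section~\ref{s:ocp} fixes the setting, derives the trace formula, and proves the pulse estimate. Section~\ref{s:tp} begins with three examples and then proves the main theorems. Section~\ref{s:con} concludes.

\section{The Optimal Control Problem}\label{s:ocp}
We adopt the setting of \cite{PSFMW}. The space $\calH$ is a separable complex Hilbert space, with scalar product linear in the first argument. The operator $J$ is skew-adjoint, $R$ is self-adjoint and non-negative, and one of the two is relatively bounded with respect to the other with bound less than one. Then $A=J-R$ generates a contraction semigroup $\calT$. The operator $B:\C^m\to\calH$ is linear, and $\UU\subset\C^m$ is a compact convex set containing the ball $\{|u|\le r\}$, $r>0$. Solutions are understood in the mild sense. We write $\|\cdot\|_2$ for $L^2$-norms in time. The {\em controllable subspace} $\Hc$ is the closed span of the ranges of $\calT(t)B$, $t\ge0$.

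Throughout, $(A,B)$ is assumed to be {\em exponentially stabilizable}: for some bounded $K$, the semigroup generated by $A+BK$ is exponentially stable. Unless stated otherwise, $0<\eps\le1$.

\subsection{Dissipativity, optimal solutions and targets}
Let $H(x)=\frac12\|x\|^2$. By \cite[Prop.~2]{PSFMW}, every mild solution of \eqref{e:dyn} with $u\in L^1(0,T;\C^m)$ satisfies $R^{\frac12}x\in L^2(0,T;\calH)$ and
\begin{equation}\label{e:diss}
\int_0^T\Re\<u,y\>\,dt=H(x(T))-H(x(0))+\|R^{\frac12}x\|_2^2.
\end{equation}

\begin{lem}\label{l:exist}
Let $\eps\ge0$ and let $(x,u)$ be feasible for \eqref{e:ocp}. Then an optimal pair exists, and each optimal trajectory $x^\star$ satisfies
$$
\|R^{\frac12}(x-x^\star)\|_2^2\le\int_0^T\Re\<u,y\>\,dt-V(T,\eps).
$$
\end{lem}
\begin{proof}
By \eqref{e:diss}, the affine map $\Lambda u=(x(T)/\sqrt2,R^{\frac12}x)$ is continuous on $L^2(0,T;\C^m)$, and the cost equals $\|\Lambda u\|^2-H(x_0)$. The feasible controls form a convex, weakly compact set, so their image under $\Lambda$ is closed and convex. Its element $z^\star$ of least norm satisfies $\|z-z^\star\|^2\le\|z\|^2-\|z^\star\|^2$ for all its elements $z$.
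\end{proof}

For $\kappa\ge0$, let $\calS_\kappa$ be the contraction semigroup generated by $A-\kappa BB^*$. We include a proof of the following standard fact in order to keep track of the constants.

\begin{lem}\label{l:stab}
For each $\kappa>0$, the semigroup $\calS_\kappa$ is exponentially stable. Its stability constants depend only on $\kappa$, on bounds for $\|B\|$ and $\|K\|$, and on the stability constants of $A+BK$.
\end{lem}
\begin{proof}
Let $z(t)=\calS_\kappa(t)^*z_0$. As $A^*$ is dissipative, $\|z(t)\|$ is non-increasing and $2\kappa\|B^*z\|_2^2\le\|z_0\|^2$. Variation of constants in
$$
\dot z=(A+BK)^*z-(K^*+\kappa B)B^*z
$$
gives $\|z\|_2\le c\|z_0\|$. Hence $t\|z(t)\|^2\le c^2\|z_0\|^2$, and so $\|\calS_\kappa(4c^2)\|\le\frac12$.
\end{proof}

From now on, we fix $k\ge0$ such that $F:=A-kBB^*$ generates a semigroup $\calS:=\calS_k$ with
$$
\|\calS(t)\|\le Me^{-\delta t},\qquad M\ge1,\quad\delta>0.
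$$
If $\calT$ is exponentially stable, one may take $k=0$. In terms of $w=u+ky$, the dynamics read $\dot x=Fx+Bw$. Inserting $u=-\kappa y$ in \eqref{e:diss} gives the first of the estimates
\begin{equation}\label{e:adm}
\int_0^\infty\|R^{\frac12}\calS_\kappa(t)x\|^2\,dt\le H(x),\qquad
\int_0^\infty(1+t)\|R^{\frac12}\calS(t)x\|\,dt\le C\|x\|.
\end{equation}
The second, with $C=C(M,\delta)$, follows by applying the first to $\calS(n)x$ on $[0,1]$ and summing over $n=0,1,\dots$. Since $R^{\frac12}$ is closed and $B$ has finite rank, \eqref{e:adm} allows us to move $R^{\frac12}$ under the convolution and Fourier integrals below. For $s\in\rho(F)$ we set
$$
Z_s:=(s-F)^{-1},\qquad b(s):=Z_sB.
$$

\begin{defn}
A {\em regime} of frequency $\omega\in\R$ is a pair $(\bar x,\bar u)\in\dom A\times\C^m$ with $i\omega\bar x=A\bar x+B\bar u$. Its {\em power} is $p=\|R^{\frac12}\bar x\|^2$. A target is {\em admissible} if $\xf=\sum_{j=1}^N\bar x_j$, where $(\bar x_j,\bar u_j)$ are non-zero regimes of distinct frequencies $\omega_j$ and
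$$
\eta:=r-\sum_{j=1}^N|\bar u_j|>0.
$$
\end{defn}

The regimes of frequency zero are the controlled equilibria. The regimes of frequency $\omega$ correspond bijectively to the vectors $\bar w\in\C^m$ via
$$
\bar x=b(i\omega)\bar w,\qquad\bar u=\bar w-kB^*\bar x.
$$
As $b(i\,\cdot)$ is the Fourier transform of $\calS(\cdot)B$, the scalar multiples of admissible targets are dense in $\Hc$.

In what follows, $C$ denotes varying constants that depend only on
\begin{equation}\label{e:data}
k,\ M,\ \delta,\ r,\ \eta,\ \omega_1,\dots,\omega_N,\ \text{and upper bounds for }\|B\|,\ \|x_0\|,\ \|\bar x_j\|.
\end{equation}
In particular, they do not depend on $\eps$, $T$, or $\dim\calH$.

\subsection{The lead time and a trace formula}
For $\C^m$-valued $v\in L^2(0,\infty)+L^\infty(0,\infty)$ put
$$
\Phi v:=\int_0^\infty\calS(t)Bv(t)\,dt.
$$
Here $t$ is the time remaining until the end of the horizon. On $L^2$, the operator $\Phi$ is Hilbert--Schmidt, so the Gramian $Q=\Phi\Phi^*$ is of trace class. Feedback does not change the states reachable by unconstrained controls, hence the range of $Q$ is dense in $\Hc$. Let
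$$
X:=(Q+\eps^2)^{-1},\qquad\Pi:=QX,\qquad\<x,z\>_\eps:=\<Xx,z\>.
$$
The formula for least-norm solutions shows that
\begin{equation}\label{e:hum}
\|x\|_\eps^2=\min\big\{\|v\|_2^2+\|f\|^2:\ x=\Phi v+\eps f\big\},
\end{equation}
with minimizer $(v,f)=(\Phi^*Xx,\eps Xx)$.

\begin{defn}
The {\em lead time} at frequency $\omega$ is
$$
\tau_\eps(\omega):=\tr\big[b(i\omega)^*Xb(i\omega)\big].
$$
It increases as $\eps\downarrow0$, and we denote its limit by $\tau_0(\omega)\in[0,\infty]$.
\end{defn}

For $m=1$ we regard $b(s)$ as a vector, so that $\tau_\eps(\omega)=\|b(i\omega)\|_\eps^2$. With $\varphi_\omega(t):=e^{-i\omega t}$, every regime satisfies $\bar x=\Phi(\varphi_\omega\bar w)$ and
\begin{equation}\label{e:split}
\bar x=\Phi(\one_{[0,t]}\varphi_\omega\bar w)+e^{-i\omega t}\calS(t)\bar x,\qquad t\ge0.
\end{equation}
Choosing $t=\delta^{-1}\log(1/\eps)$ gives $\tau_\eps(\omega)\le m(\delta^{-1}\log(1/\eps)+C)$.

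\begin{lem}\label{l:trace}
We have $\tau_\eps(\omega)=2\Re\tr(\Pi Z_{i\omega})$ and
\begin{equation}\label{e:tau0}
\tau_0(\omega)=2\big\|R^{\frac12}Z_{i\omega}|_{\Hc}\big\|_{\rm HS}^2+2k\big\|B^*Z_{i\omega}|_{\Hc}\big\|_{\rm HS}^2.
\end{equation}
For each $\omega$, the number $\tau_0(\omega)$ is finite if and only if
\begin{equation}\tag{HS}\label{e:HS}
R^{\frac12}(I-A)^{-1}|_{\Hc}\ \text{ is a Hilbert--Schmidt operator.}
\end{equation}
\end{lem}
\begin{proof}
Let $s\in\rho(F)$ and $\sigma=\Re s$. We have $Fb(s)=sb(s)-B$. Integrating the derivative of $\calS(t)b(s)b(s)^*\calS(t)^*$ over $(0,\infty)$ thus yields
\begin{equation}\label{e:lyap}
b(s)b(s)^*=Z_sQ+QZ_s^*-2\sigma Z_sQZ_s^*.
\end{equation}
To obtain the first claim, take $s=i\omega$, multiply by $X$, and take the trace. Next,
$$
\Re\<Z_{i\omega}x,x\>=-\Re\<FZ_{i\omega}x,Z_{i\omega}x\>=\|R^{\frac12}Z_{i\omega}x\|^2+k|B^*Z_{i\omega}x|^2.
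$$
As $\eps\downarrow0$, the operator $\Pi$ increases to the orthogonal projection onto $\Hc$. Evaluating the trace in an eigenbasis of $Q$, we obtain \eqref{e:tau0} by monotone convergence. The second term in \eqref{e:tau0} is finite. Finally, $\Hc$ is invariant under $\calT$ and $\calS$, so both $Z_{i\omega}$ and $(I-A)^{-1}$ are isomorphisms from $\Hc$ onto $\Hc\cap\dom A$ with the graph norm. This proves the last claim.
\end{proof}

\subsection{Minimum-norm controls are nearly rectangular pulses}
By definition, $\tau_\eps(\omega)$ is a squared norm. The next proposition shows that it is also a duration. Like \eqref{e:lyap} and the first formula in Lemma~\ref{l:trace}, it uses only that $\calS$ is an exponentially stable contraction semigroup. These statements therefore remain true if $B$ is replaced by any other input vector while $F$ is kept.

\begin{prop}\label{p:pulse}
Let $m=1$, $\omega\in\R$ and $\tau=\tau_\eps(\omega)$. Write the minimizer in \eqref{e:hum} for $x=b(i\omega)$ as $(\varphi_\omega g,f)$. Then $\|g\|_2^2+\|f\|^2=\tau$ and
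\begin{equation}\label{e:pulse}
\|g-\one_{[0,\tau]}\|_2^2\le C\sqrt{1+\tau},
\end{equation}
where $C$ depends only on $M$ and $\delta$.
\end{prop}
\begin{proof}
The first claim is \eqref{e:hum}. Replacing $F$ by $F-i\omega$ does not change $Q$, so we may assume that $\omega=0$. In Steps 1--4 we also assume that, for some $\gamma>0$,
\begin{equation}\label{e:strict}
|z|_F^2:=-\Re\<Fz,z\>\ge\gamma\|z\|^2,\qquad z\in\dom F.
\end{equation}
For $\sigma=\Re s>-\gamma$, define the holomorphic function
$$
\Theta(s):=1-s\<b(s),b(0)\>_\eps.
$$
Since $g(t)=\<Xb(0),\calS(t)B\>$, the Laplace transform of $\bar g$ is $(1-\Theta(s))/s$.

{\em Step 1: A positive form.} Let $x\in\dom F$ and $w\in\C$, and let $x(t)$ be the solution of $\dot x=Fx+Bw$ starting at $x$. If $x=\Phi v+\eps f_1$, and $v$ is extended by zero to $(-\infty,0)$, then
$$
x(t)=\Phi\big(w\one_{[0,t]}+v(\cdot-t)\big)+\eps\calS(t)f_1.
$$
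Hence $\|x(t)\|_\eps^2\le\|x\|_\eps^2+t|w|^2$. Differentiating at $t=0$, we see that the Hermitian form
$$
[(x,w),(x',w')]:=w\overline{w'}-\<Fx+Bw,x'\>_\eps-\<x,Fx'+Bw'\>_\eps
$$
is non-negative. As $Fb(s)+B=sb(s)$, the Cauchy--Schwarz inequality for $(b(s),1)$ and $(b(0),1)$ reads
\begin{equation}\label{e:cs}
|\Theta(s)|^2\le1-2\sigma\|b(s)\|_\eps^2.
\end{equation}
In particular, $|\Theta|\le1$ on the imaginary axis.

{\em Step 2: A determinant identity.} Put
$$
G:=I-2\sigma Z_s,\qquad D_s:=\tfrac12(Z_s+Z_s^*)-\sigma Z_s^*Z_s.
$$
Then $\<D_sx,x\>=|Z_sx|_F^2$. By \eqref{e:lyap} and by direct multiplication, respectively,
$$
GQG^*=Q-2\sigma b(s)b(s)^*,\qquad G^*G=I-4\sigma D_s.
$$
We insert these formulas into the identity of Fredholm determinants
$$
\det\big(I+\eps^{-2}GQG^*\big)=\det\big(I+\eps^{-2}Q^{\frac12}G^*GQ^{\frac12}\big)
$$
and divide by $\det(I+\eps^{-2}Q)$. The result is
$$
1-2\sigma\|b(s)\|_\eps^2=\det\big(I-4\sigma\Pi^{\frac12}D_s\Pi^{\frac12}\big).
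$$
The operator on the right equals $I-\Pi+\Pi^{\frac12}G^*G\Pi^{\frac12}$ and is therefore non-negative. Applying $\lambda\le e^{\lambda-1}$ to its eigenvalues and using \eqref{e:cs}, we find, for either sign of $\sigma$,
\begin{equation}\label{e:growth}
|\Theta(s)|\le e^{-\sigma h(s)},\qquad h(s):=2\tr(\Pi D_s).
\end{equation}
By Lemma~\ref{l:trace}, $h(0)=\tau$.

{\em Step 3: The variation of $h$.} Let $|s|\le\gamma/2$, $z\in\dom F$ and $\zeta=Z_sz$. By \eqref{e:strict},
$$
\tfrac12|\zeta|_F^2\le|\zeta|_F^2+\sigma\|\zeta\|^2=\Re\<z,\zeta\>\le\gamma^{-1}|z|_F|\zeta|_F.
$$
Thus $|Z_sz|_F\le2\gamma^{-1}|z|_F$. Since $|\cdot|_F$ is a norm and $Z_s=Z_0-sZ_sZ_0$, we get
$$
(1-a)^2D_0\le D_s\le(1+a)^2D_0,\qquad a:=2|s|/\gamma\le1.
$$
Consequently, $|h(s)-\tau|\le3a\tau$, and \eqref{e:growth} gives
$$
|e^{\tau s}\Theta(s)|\le e^{6\tau|s|^2/\gamma},\qquad|s|\le\gamma/2.
$$

{\em Step 4: Comparison with a delay.} Let $\varrho:=\gamma/(2\sqrt{1+\gamma\tau})$. On the disc $|s|\le\varrho$, the function $e^{\tau s}\Theta(s)-1$ is bounded by $1+e^{3/2}<6$, and it vanishes at zero. By the Schwarz lemma, it is bounded there by $6|s|/\varrho$. On the whole imaginary axis, it is bounded by $2$. Plancherel's theorem now yields
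$$
\|g-\one_{[0,\tau]}\|_2^2=\frac1{2\pi}\int_\R\frac{|\Theta(i\nu)-e^{-i\nu\tau}|^2}{\nu^2}\,d\nu\le\frac1{2\pi}\Big(\frac{72}\varrho+\frac8\varrho\Big)\le\frac{26}\gamma\sqrt{1+\gamma\tau}.
$$

{\em Step 5: Removal of \eqref{e:strict}.} Let $\beta:=(1+M^2/(2\delta))^{-1}$ and consider the Hilbert norm
$$
\|x\|_\circ^2:=\beta\Big(\|x\|^2+\int_0^\infty\|\calS(t)x\|^2\,dt\Big).
$$
Then $\beta\|x\|^2\le\|x\|_\circ^2\le\|x\|^2$, and \eqref{e:strict} holds in the new scalar product with $\gamma=\beta/2$. Let $\tau_\circ$ and $(g_\circ,f_\circ)$ be the minimum and the minimizer in \eqref{e:hum} for $x=b(0)$ when $\|f\|$ is replaced by $\|f\|_\circ$. Steps 1--4 apply to them, and clearly $\tau_\circ\le\tau$.

Define $t_0$ by $Me^{-\delta t_0}=\sqrt\beta$, so that $\|\calS(t_0)f_\circ\|\le\|f_\circ\|_\circ$. By \eqref{e:split},
$$
b(0)=\Phi\big(\one_{[0,t_0]}+g_\circ(\cdot-t_0)\big)+\eps\calS(t_0)f_\circ,
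$$
whence $\tau\le\tau_\circ+t_0$. Moreover, $(g_\circ,f_\circ)$ is the element of least norm in an affine space containing $(g,f)$. Therefore
$$
\|g-g_\circ\|_2^2\le\|g\|_2^2+\|f\|_\circ^2-\tau_\circ\le t_0.
$$
So $\|g-\one_{[0,\tau]}\|_2\le\|g_\circ-\one_{[0,\tau_\circ]}\|_2+2\sqrt{t_0}$, and \eqref{e:pulse} follows.
\end{proof}

\section{Turnpike analysis of the final arc}\label{s:tp}
We first evaluate the lead time for some concrete systems and indicate what the theorems below say about them.

\subsection{Examples}
The first two systems are those of \cite{PSFMW}. For the third, the lead time can be computed exactly.

{\bf Timoshenko beam.} Here $\calH=L^2(0,1;\C^4)$, $R=\operatorname{diag}(0,R_1,0,R_2)$ with $R_1,R_2>0$, and
$$
Jx=(x_2'-x_4,\ x_1',\ x_4',\ x_1+x_3')
$$
on the $H^1$-functions with $x_2(0)=x_4(0)=x_1(1)=x_3(1)=0$. The beam is clamped at one end and both momenta are uniformly damped, so $\calT$ is exponentially stable and we take $k=0$. Let $\mathcal If(z)=\int_0^zf$. If $Ax=f$, then $x_4=\mathcal If_3$ and $x_2=\mathcal If_1+\mathcal I^2f_3$. Since $\|\mathcal I\|_{\rm HS}^2=\frac12$ and $\|\mathcal I^2\|_{\rm HS}^2=\frac1{12}$, we obtain
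$$
\tau_0(0)\le2\|R^{\frac12}A^{-1}\|_{\rm HS}^2=\tfrac76R_1+R_2.
$$
Thus \eqref{e:HS} holds for every choice of finitely many actuators. By Theorem~\ref{t:hs}, the turnpike towards $\ker R$ is uniform in $\eps$ for each initial state and each admissible target.

{\bf Diffusion equation.} Let $J=0$ and $R=-d\Delta$, $d>0$, with Neumann conditions on a box or a smooth bounded domain $\Omega\subset\R^n$. Let $m=1$ and $B=\psi\in L^2(\Omega)$ with $\int_\Omega\psi\ne0$. Then $R+BB^*$ is coercive, and we take $k=1$. The space $\Hc$ is spanned by the projections of $\psi$ onto the eigenspaces of $R$. Hence \eqref{e:HS} means that $\sum(1+\lambda)^{-1}<\infty$, where $\lambda$ runs over the distinct eigenvalues for which this projection is non-zero.

This always holds for $n=1$, the dimension simulated in \cite{PSFMW}. Now let $n\in\{2,3\}$ and $\Hc=\calH$. For instance, take $\Omega=\prod_l(0,a_l)$ with rationally independent $a_l^{-2}$, and let $\psi$ be the indicator function of $\prod_l(0,\theta_la_l)$ with irrational $\theta_l\in(0,1)$. Then \eqref{e:HS} fails by Weyl's law. For $\omega\ne0$ and $0<|\bar u|<r$, the target $\xf=(i\omega+R)^{-1}\psi\bar u$ is admissible and has power $p>0$. By Theorem~\ref{t:hs}, both the supplied energy and the turnpike integral diverge as $\eps\to0$.

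The same effect appears under discretization. Project this system, the initial state and the target onto the first $\nu$ eigenfunctions, and impose the terminal condition exactly. The data \eqref{e:data} can be chosen independently of $\nu$. The feedback changes the resolvent at $i\omega$ by a rank-one operator of norm at most $2/|\omega|$. Hence the truncated system has the lead time
$$
\tau_0(\omega)=\sum_{l=1}^\nu\frac{2\lambda_l}{\lambda_l^2+\omega^2}+O(1)\sim
\begin{cases}
\dfrac{|\Omega|}{2\pi d}\,\log\nu,&n=2,\\[2ex]
\dfrac6d\Big(\dfrac{|\Omega|}{6\pi^2}\Big)^{2/3}\nu^{1/3},&n=3,
\end{cases}
$$
as $\nu\to\infty$. By Corollary~\ref{c:exact}, its minimal supply over long horizons is asymptotic to $p$ times this quantity.

{\bf A chain of tanks.} On $\calH=\ell^2(\mathbb N_0)$, let $U$ be the right shift, let $a>1$, and set
$$
J=\tfrac12(U-U^*),\qquad R=a-\tfrac12(U+U^*),\qquad B=(1,0,0,\dots).
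$$
Then $A=U-a$ and $R\ge a-1$, and we take $k=0$. Up to signs, the entries of $\Phi v$ are the Taylor coefficients at $a$ of the Laplace transform $\hat v$. Therefore
$$
\|\Phi v\|^2=\frac1{2\pi}\int_{|s-a|=1}|\hat v(s)|^2\,|ds|.
$$
Put $\alpha=\sqrt{a^2-1}$ and $q=a-\alpha$. The map $z=(s-\alpha)/(s+\alpha)$ takes the circle $|s-a|=1$ to the circle $|z|=q$. The Laguerre functions, with transforms $\sqrt{2\alpha}\,z^l/(s+\alpha)$, form an orthonormal basis of $L^2(0,\infty)$. Substituting $z$ for $s$ shows that they diagonalize $\Phi^*\Phi$, with eigenvalues $q^{2l+1}$. It follows that
$$
\tau_\eps(\omega)=\frac{2\alpha}{\alpha^2+\omega^2}\sum_{l=0}^\infty\frac{q^{2l+1}}{q^{2l+1}+\eps^2}=\frac{2\alpha}{\alpha^2+\omega^2}\cdot\frac{\log(1/\eps)}{\log(1/q)}+O(1).
$$
By Theorem~\ref{t:main}, optimal trajectories switch on the harmonics of an admissible target in the order of increasing $|\omega_j|$. Each intermediate turnpike lasts for a time of order $\log(1/\eps)$.

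\subsection{A proof of the formula for the exit times}
The following theorem is our main result.

\begin{thm}\label{t:main}
Let $m=1$, let $(A,B)$ be exponentially stabilizable, let $x_0\in\calH$, and let $\xf=\sum_j\bar x_j$ be admissible, with frequencies $\omega_j$ and powers $p_j$. Set $\tau_j=\tau_\eps(\omega_j)$ and
\begin{equation}\label{e:ref}
E:=\sum_{j=1}^Np_j\tau_j,\qquad\xr(t):=\sum_{j=1}^N\one_{[T-\tau_j,T]}(t)\,e^{i\omega_j(t-T)}\bar x_j.
\end{equation}
There is a constant $C$, depending only on the data \eqref{e:data}, such that for $0<\eps\le1$ and $T\ge C\log(2/\eps)$ the OCP \eqref{e:ocp} has a solution, and every optimal trajectory $x^\star$ satisfies
\begin{equation}\label{e:main}
|V(T,\eps)-E|+\int_0^T\big\|R^{\frac12}\big(x^\star(t)-\xr(t)\big)\big\|^2\,dt\le C\big(1+\sqrt E\,\big).
\end{equation}
\end{thm}

The proof combines a comparison trajectory with a lower bound for all feasible trajectories. We prepare both for arbitrary $m$. To this end, let $\tau_j$ be the lead time at $\omega_j$ of the single-input system $(F,B\bar w_j/|\bar w_j|)$, and define $E$ and $\xr$ by \eqref{e:ref}. For $m=1$ this agrees with the notation of the theorem.

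\begin{lem}\label{l:upper}
Let $\xf$ be admissible. For $T\ge C\log(2/\eps)$ there is a feasible pair $(x,u)$ with $|u(t)|\le r-\eta/4$ and
\begin{equation}\label{e:upper}
\|R^{\frac12}x\|_2\le\sqrt E+C,\qquad\|R^{\frac12}(x-\xr)\|_2^2\le C\big(1+\sqrt E\,\big).
\end{equation}
\end{lem}
\begin{proof}
{\em Step 1: Smoothing the pulses.} Proposition~\ref{p:pulse} provides $g_j$ and $f_j$ such that
$$
\bar x_j=\Phi(\varphi_{\omega_j}g_j\bar w_j)+\eps|\bar w_j|f_j,\qquad\|g_j\|_2^2+\|f_j\|^2=\tau_j,
$$
and \eqref{e:pulse} holds. Let $L\ge1$. Until $L$ is fixed, constants do not depend on it. Extend $g_j$ by the value $1$ to $(-\infty,0)$ and set
$$
\ell_j:=L\sqrt{1+\tau_j},\qquad v_j(t):=\frac1{\ell_j}\int_{t-\ell_j}^tg_j(s)\,ds,\qquad t\ge0.
$$
Write $g_j=\one_{(-\infty,\tau_j]}+\vartheta_j$, so that $\|\vartheta_j\|_2^2\le C\ell_j/L$. The moving average of the first summand equals $1$ on $[0,\tau_j]$ and decreases linearly to $0$ on $[\tau_j,\tau_j+\ell_j]$. The moving average of $\vartheta_j$ is bounded by $\ell_j^{-1/2}\|\vartheta_j\|_2$. Its $L^2$-norm is at most $\|\vartheta_j\|_2$, and that of its derivative is at most $2\ell_j^{-1}\|\vartheta_j\|_2$. Together with Jensen's inequality, this gives $v_j(0)=1$ and
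\begin{equation}\label{e:v}
\begin{aligned}
\|v_j\|_\infty&\le1+CL^{-\frac12},&\qquad\|v_j'\|_2&\le CL^{-\frac12},\\
\|v_j\|_2^2&\le\tau_j+\ell_j,&\|v_j-\one_{[0,\tau_j]}\|_2^2&\le C\ell_j.
\end{aligned}
\end{equation}

{\em Step 2: The responses.} For $t\le T$ define
$$
w_j(t):=e^{i\omega_j(t-T)}v_j(T-t)\bar w_j,\qquad\xi_j(t):=\int_0^\infty\calS(s)Bw_j(t-s)\,ds.
$$
Then $\xi_j$ solves \eqref{e:dyn} with the control $u_j=w_j-kB^*\xi_j$. The derivative of $e^{-i\omega_js}\calS(s)\bar x_j$ is $-e^{-i\omega_js}\calS(s)B\bar w_j$. Integration by parts thus yields
\begin{equation}\label{e:xi}
\xi_j(t)=e^{i\omega_j(t-T)}\big(v_j(T-t)\bar x_j+\zeta_j(T-t)\big),
\end{equation}
where
$$
\zeta_j(t):=\int_0^\infty e^{-i\omega_js}v_j'(t+s)\calS(s)\bar x_j\,ds.
$$
By \eqref{e:v}, \eqref{e:adm}, and the inequalities of Cauchy--Schwarz and Young,
\begin{equation}\label{e:zeta}
\|\zeta_j\|_\infty+\|R^{\frac12}\zeta_j\|_2\le CL^{-\frac12}.
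\end{equation}
As $\bar w_j-kB^*\bar x_j=\bar u_j$, we conclude that
$$
|u_j(t)|\le|\bar u_j|+CL^{-\frac12},\qquad\|\xi_j(t)\|\le C.
$$
Moreover, $1-v_j$ is the moving average of $1-g_j$, which vanishes on $(-\infty,0)$. Hence
$$
\bar x_j-\xi_j(T)=\Phi\big(\varphi_{\omega_j}(1-v_j)\bar w_j\big)=\frac{\eps|\bar w_j|}{\ell_j}\int_0^{\ell_j}e^{-i\omega_js}\calS(s)f_j\,ds.
$$
The norm of this vector is at most $\eps|\bar w_j|M\sqrt{\tau_j}/(\delta\ell_j)\le C\eps/L$. Put $\xi=\sum_j\xi_j$. We can now fix $L$, depending only on the data \eqref{e:data}, such that
$$
\sum_j|u_j(t)|\le r-\eta/2,\qquad\|\xi(T)-\xf\|\le\eps/2.
$$

{\em Step 3: The initial condition.} Let $z(t):=\calS_\kappa(t)(x_0-\xi(0))$. This function solves \eqref{e:dyn} with the control $-\kappa B^*z$, and $\|z(t)\|\le C$. Fix $\kappa>0$ so small that this control is bounded by $\eta/4$. By Lemma~\ref{l:stab} with $K=-kB^*$, we have $\|z(T)\|\le\eps/2$ for $T\ge C\log(2/\eps)$. Therefore $x:=\xi+z$ is feasible, and its control is bounded by $r-\eta/4$.

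{\em Step 4: The dissipation.} Let
$$
Y(t):=\sum_je^{-i\omega_jt}v_j(t)R^{\frac12}\bar x_j,\qquad t\ge0.
$$
By \eqref{e:adm}, \eqref{e:xi} and \eqref{e:zeta}, the functions $R^{\frac12}x$ and $Y(T-\cdot)$ differ by at most $C$ in $L^2(0,T;\calH)$. We have $p_j=\Re\<B\bar u_j,\bar x_j\>\le C$, and hence $\sum_jp_j\ell_j\le C(1+\sqrt E)$. The second estimate in \eqref{e:upper} now follows from the last one in \eqref{e:v}.

For $j\ne l$, integration by parts gives
\begin{align*}
\Big|\int_0^\infty e^{-i(\omega_j-\omega_l)t}v_j\overline{v_l}\,dt\Big|
&\le\frac{1+\|v_j'\|_2\|v_l\|_2+\|v_j\|_2\|v_l'\|_2}{|\omega_j-\omega_l|}\\
&\le C\big(1+\sqrt{\tau_j}+\sqrt{\tau_l}\big).
\end{align*}
After multiplication by $\sqrt{p_jp_l}$, this is at most $C(1+\sqrt E)$. Thus
$$
\|Y\|_2^2\le\sum_jp_j(\tau_j+\ell_j)+C\big(1+\sqrt E\,\big)\le\big(\sqrt E+C\big)^2,
$$
which proves the first estimate in \eqref{e:upper}.
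\end{proof}

Since the OCP is singular, the cost does not control the $L^2$-norm of the input, and \eqref{e:hum} gives no direct lower bound. We therefore filter the input first.

\begin{lem}\label{l:lower}
Let $\Gamma$ be either $R^{\frac12}$ or the orthogonal projection onto $(\ker R)^\perp$. Let $\xf$ be admissible, let $\|\calS(T)x_0\|\le\eps$, and let $x$ be a feasible trajectory.
\begin{enumerate}
\item[(a)] If $m=1$, then $\|\Gamma x\|_2\ge\big(\sum_j\tau_j\|\Gamma\bar x_j\|^2\big)^{1/2}-C$.
\item[(b)] If $N=1$ and $\Gamma b(i\omega_1)$ is injective, then $\|\xf\|_\eps\le C'(1+\|\Gamma x\|_2)$, where $C'$ does not depend on $\eps$, $T$, or $x$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $w=u+kB^*x$ on $[0,T]$, extended by zero, and put $v(t)=w(T-t)$. Then $\Phi v=x(T)-\calS(T)x_0$, so $\|\Phi v-\xf\|\le2\eps$. We write
$$
\check v(\omega):=\int_0^\infty e^{i\omega t}v(t)\,dt,\qquad W(\omega):=\Gamma b(i\omega).
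$$
The solution of $\dot z=Fz+Bw$, $z(0)=0$, equals $x(t)-\calS(t)x_0$ for $t\le T$ and $\calS(t-T)\Phi v$ for $t\ge T$. The Fourier transform of $\Gamma z$ is $e^{-i\omega T}W(\omega)\check v(\omega)$. By \eqref{e:adm}, or by exponential stability when $\Gamma$ is the projection,
\begin{equation}\label{e:planch}
\Big(\frac1{2\pi}\int_\R\|W(\omega)\check v(\omega)\|^2\,d\omega\Big)^{\frac12}=\|\Gamma z\|_2\le\|\Gamma x\|_2+C.
\end{equation}

Let $\calM$ be the algebra of functions $\check\mu(\omega)=\int e^{i\omega t}\,d\mu(t)$, where $\mu$ is a complex measure on $[0,\infty)$ with $\|\check\mu\|_\calM:=\int(1+t)\,d|\mu|(t)<\infty$. This norm is submultiplicative. For $\check\mu\in\calM$ we have
$$
\int\calS(t)\xf\,d\mu(t)=\Phi(\mu*v)+\int\calS(t)(\xf-\Phi v)\,d\mu(t).
$$
By \eqref{e:hum}, the right-hand side has $\|\cdot\|_\eps$-norm at most $\|\mu*v\|_2+2\|\check\mu\|_\calM$. On the other hand, \eqref{e:split} shows that
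$$
\|\calS(t)\bar x_j-e^{i\omega_jt}\bar x_j\|_\eps\le\sqrt t\,|\bar w_j|.
$$
Consequently,
\begin{equation}\label{e:filter}
\Big\|\sum_j\check\mu(\omega_j)\bar x_j\Big\|_\eps\le\|\mu*v\|_2+C\|\check\mu\|_\calM.
\end{equation}
The algebra $\calM$ contains all rational functions that are bounded at infinity and have their poles in the open lower half-plane. For $\phi\in\calH$ and $c\in\C^m$ it also contains
\begin{equation}\label{e:inM}
\<\phi,W(\omega)c\>=\int_0^\infty e^{i\omega t}\<\phi,\Gamma\calS(t)Bc\>\,dt,
\end{equation}
with norm at most $C\|\phi\||c|$. This again follows from \eqref{e:adm} or exponential stability.

(a) Let $q_j(\omega)=\prod_{l\ne j}(\omega-\omega_l)$. The polynomial $\sum_jq_j^2$ is positive on $\R$. So it equals $|q|^2$ on $\R$ for a polynomial $q$ of degree $N-1$ with zeros in the open lower half-plane. Choose unit vectors $\phi_j$ with $|\<\phi_j,W(\omega_j)\>|=\|W(\omega_j)\|$ and put
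$$
\check\mu_j(\omega):=\frac{q_j(\omega)}{q(\omega)}\<\phi_j,W(\omega)\>.
$$
Then $\|\check\mu_j\|_\calM\le C$ and $\sum_j|\check\mu_j(\omega)|^2\le\|W(\omega)\|^2$. Moreover, $|\check\mu_j(\omega_j)|=\|W(\omega_j)\|$ and $\check\mu_j(\omega_l)=0$ for $l\ne j$. Since $\|\bar x_j\|_\eps=|\bar w_j|\sqrt{\tau_j}$ and $\Gamma\bar x_j=W(\omega_j)\bar w_j$, estimate \eqref{e:filter} becomes
$$
\sqrt{\tau_j}\,\|\Gamma\bar x_j\|\le\|\mu_j*v\|_2+C.
$$
Take the Euclidean norm with respect to $j$. The claim follows from Plancherel's theorem and \eqref{e:planch}.

(b) Consider the $m\times m$ matrix $P(\omega)=W(\omega_1)^*W(\omega)$, and let $\check\mu=\overline{\det P}$. The conjugates of the entries of $P$ are of the form \eqref{e:inM}, so $\check\mu\in\calM$. By injectivity, $\check\mu(\omega_1)\ne0$. The adjugate of $P$ is bounded on $\R$, whence
$$
|\check\mu(\omega)||c|=|\operatorname{adj}P(\omega)\,P(\omega)c|\le C'\|W(\omega)c\|,\qquad c\in\C^m.
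$$
Now combine \eqref{e:filter}, Plancherel's theorem and \eqref{e:planch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $T\ge C\log(2/\eps)$ we have $\|\calS(T)x_0\|\le\eps$, and Lemma~\ref{l:upper} provides a feasible pair $(x,u)$. By Lemma~\ref{l:exist}, an optimal trajectory $x^\star$ exists. Lemma~\ref{l:lower}(a) gives $\|R^{\frac12}x^\star\|_2\ge\sqrt E-C$. For feasible trajectories, the two Hamiltonian terms in \eqref{e:diss} are bounded by $C$. Therefore
$$
E-C\big(1+\sqrt E\,\big)\le V(T,\eps)\le\int_0^T\Re\<u,y\>\,dt\le E+C\big(1+\sqrt E\,\big).
$$
Lemma~\ref{l:exist} now shows that $\|R^{\frac12}(x-x^\star)\|_2^2\le C(1+\sqrt E)$. Together with \eqref{e:upper}, this proves \eqref{e:main}.
\end{proof}

For exact terminal conditions in finite dimension, the exit times can be read off from the spectrum.

\begin{cor}\label{c:exact}
In the situation of Theorem~\ref{t:main}, let $\dim\calH<\infty$ and let $(A,B)$ be controllable. Then \eqref{e:main} holds for $\eps=0$ and all sufficiently large $T$, with
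\begin{equation}\label{e:delay}
\tau_j=\tau_0(\omega_j)=\sum_{\lambda\in\sigma(F)}\frac{2|\Re\lambda|}{|i\omega_j-\lambda|^2},
\end{equation}
where eigenvalues are counted with algebraic multiplicity. The constant $C$ depends only on the data \eqref{e:data}, whereas the threshold for $T$ may depend on the system.
\end{cor}
\begin{proof}
As $\Pi\to I$, Lemma~\ref{l:trace} gives $\tau_0(\omega)=2\Re\tr Z_{i\omega}$, which is \eqref{e:delay}. Choose $\eps\in(0,1]$ so small that $\tau_0(\omega_j)-\tau_\eps(\omega_j)\le1$ for all $j$, and that every state of norm at most $\eps$ is reachable from zero in time one by a control bounded by $\eta/4$. Adding such a control on $[T-1,T]$ to the one from Lemma~\ref{l:upper}, we meet the terminal condition exactly and keep $|u|\le r$.

By \eqref{e:diss}, this correction changes $R^{\frac12}x$ by at most $r\|B\|$ in $L^2$. Replacing $\tau_\eps$ by $\tau_0$ changes $E$, and $R^{\frac12}\xr$ in $L^2$, by at most $C$. So \eqref{e:upper} persists. Lemma~\ref{l:lower}(a) applies in particular to trajectories with $x(T)=\xf$, and the proof of Theorem~\ref{t:main} carries over.
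\end{proof}

\subsection{A criterion for a turnpike uniform in the tolerance}
We now allow any number of ports. We call a frequency {\em lossy} if every non-zero regime of this frequency has positive power.

\begin{thm}\label{t:hs}
Let $(A,B)$ be exponentially stabilizable and let $x_0\in\calH$. Consider \eqref{e:ocp} for $0<\eps\le1$ and $T\ge C\log(2/\eps)$, with $C$ sufficiently large in terms of the data \eqref{e:data}.
\begin{enumerate}
\item[(a)] Suppose that \eqref{e:HS} holds. Then, for each admissible target, $V(T,\eps)$ is bounded independently of $\eps$ and $T$. If, in addition, $\sigma(R)\cap(0,\sigma_+)=\emptyset$ for some $\sigma_+>0$, the same is true of
\begin{equation}\label{e:tp}
\int_0^T\dist^2(x^\star(t),\ker R)\,dt
\end{equation}
for all optimal trajectories $x^\star$.
\item[(b)] Suppose that \eqref{e:HS} fails, and let $\omega$ be lossy. Then there is a proper linear subspace of the space of regimes of frequency $\omega$ with the following property. For each regime $(\bar x,\bar u)$ of frequency $\omega$ outside this subspace with $|\bar u|<r$, and for $\xf=\bar x$, both $V(T,\eps)$ and \eqref{e:tp} tend to infinity as $\eps\to0$, uniformly in $T$ and $x^\star$.
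\item[(c)] If $m=1$ and \eqref{e:HS} fails, then all frequencies outside a discrete set are lossy.
\end{enumerate}
\end{thm}
\begin{proof}
Optimal solutions exist by Lemmas~\ref{l:exist} and \ref{l:upper}.

(a) Let $\Pi_j$ be the operator $\Pi$ of the system $(F,B\bar w_j/|\bar w_j|)$. It is dominated by the orthogonal projection onto $\Hc$. Since $Z_{i\omega_j}+Z_{i\omega_j}^*\ge0$, Lemma~\ref{l:trace} yields
$$
\tau_j=2\Re\tr(\Pi_jZ_{i\omega_j})\le\tau_0(\omega_j)<\infty.
$$
Thus $E$ is bounded. By Lemma~\ref{l:upper} and \eqref{e:diss}, so are $V(T,\eps)$ and $\|R^{\frac12}x^\star\|_2$. As in \cite{PSFMW}, the spectral theorem gives $\sigma_+\dist^2(z,\ker R)\le\|R^{\frac12}z\|^2$ for $z\in\dom R^{\frac12}$, which bounds \eqref{e:tp}.

(b) The vectors $\bar w\in\C^m$ with $\sup_\eps\|b(i\omega)\bar w\|_\eps<\infty$ form a linear subspace. It is proper, because $\tau_0(\omega)=\infty$ by Lemma~\ref{l:trace}. For $\bar w$ outside this subspace, $\|\xf\|_\eps$ increases to infinity as $\eps\downarrow0$. Since $\omega$ is lossy, $\Gamma b(i\omega)$ is injective for both choices of $\Gamma$ in Lemma~\ref{l:lower}. Part (b) of that lemma and \eqref{e:diss} give the claim.

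(c) The function $R^{\frac12}b(s)$ is holomorphic for $\Re s>-\delta$. If it vanished identically, we would have $\Hc\subset\ker R$, and the operator in \eqref{e:HS} would be zero. Hence its zeros are isolated.
\end{proof}

\begin{rem}
We add some comments on the results.

(a) If $R$ has a spectral gap $\sigma_+$, then \eqref{e:main} implies
$$
\int_0^T\dist^2\big(x^\star(t),\xr(t)+\ker R\big)\,dt\le C\sigma_+^{-1}\big(1+\sqrt E\,\big).
$$
Consider, for example, a single port and an admissible equilibrium target of positive power with large lead time $\tau$. Outside a set of times of measure $O(\sqrt\tau)$, optimal trajectories are within any fixed distance of $\ker R$ before $T-\tau$, and of $\xf+\ker R$ after $T-\tau$.

(b) The sum in \eqref{e:delay} is the classical group delay of the all-pass filter with poles $\sigma(F)$. If $A$ is Hurwitz and $k=0$, it depends neither on $B$ nor on $\UU$. In the situation of Corollary~\ref{c:exact}, the actuator and the control bound then affect the exit times only through the error term.

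(c) The results also apply to real systems with $\UU\subset\R^m$ containing the real ball of radius $r$, real $x_0$, and targets whose set of regimes is invariant under conjugation, as far as Theorem~\ref{t:main}, Corollary~\ref{c:exact} and Theorem~\ref{t:hs}(a) are concerned. Indeed, $\xr$ is then real, and the real part of the comparison pair is feasible and satisfies \eqref{e:upper}. The lower bound is unchanged.
\end{rem}

\section{Conclusions}\label{s:con}
We have analysed how energy-optimal trajectories of exponentially stabilizable linear pH systems approach admissible steady and oscillating targets. With one port, each harmonic of the target is switched on at a time given by a trace formula. To leading order, the minimal supply is the energy that the harmonics dissipate from then on. With finitely many ports, a lossy frequency and a spectral gap, the turnpike towards $\ker R$ is uniform in the tolerance for all admissible targets exactly when \eqref{e:HS} holds. This condition is satisfied by the Timoshenko beam and by diffusion on an interval, and it fails for approximately controllable diffusion in two and three dimensions. We have not determined the leading term of the supply for several ports, and systems that are not exponentially stabilizable are not covered.

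\end{document}
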